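# How Many Draws Does It Take to Rank Imputations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation scores are meant to choose among imputation methods using only incomplete data and draws from the methods. We determine the worst-case number of draws that such a choice requires. Suppose that i.i.d. rows are missing at random (MAR) with a fixed set of patterns, and that the conditional probability of a complete row has a known positive lower bound. Two imputers are given, both fixed independently of these rows. One samples from the true conditional distributions, and the other biases the mean of a given bounded target by at least $\delta$. If the pattern set is monotone, polynomially many draws in $1/\delta$ suffice to find the correct imputer. For every non-monotone pattern set, $\exp\{\Theta(\log^2(1/\delta))\}$ draws are necessary and sufficient. The lower bound allows any finite number of rows, adaptive masking and unlimited computation, and it holds already for two variables. Thus, in the worst case, no score that uses polynomially many draws in the sample size $n$ can resolve a bias of order $n^{-c}$, for any $c>0$. The upper bound is attained with $O(\delta^{-2})$ rows by an explicit score that needs no densities, smoothness or model for the missingness mechanism. The score also satisfies an oracle inequality when all candidates are wrong.

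**Keywords:** Ranking, Missing at Random, Imputation Scores, Query Complexity, Nested Monte Carlo.

## 1. Introduction

An analyst with an incomplete data set can choose from a great many imputation methods, and the choice affects every later result. The values that would settle which method is best are exactly those that were not recorded. Näf, Spohn, Michel and Meinshausen (2023) introduced Imputation Scores (I-Scores) for this problem. They call a score proper if its population version gives the highest value to imputation from the true conditional distributions. Because popular methods rarely provide densities, their score is computed from draws.

That score is proper under a condition stronger than missing at random (MAR), as shown in subsequent work (Näf, Scornet and Josse, 2024; Näf, Grzesiak and Scornet, 2025). The latter paper proposes a score that masks observed entries and imputes them repeatedly, and proves propriety under MAR together with a different extra condition. Further masking criteria are studied by Yang, Suen and Chen (2025). The running time of such scores is a practical concern (Näf, 2026).

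One would like a score that works under MAR alone and can be computed from a moderate number of draws. Propriety does not answer this demand, even if the score can be estimated accurately. The score of a badly biased method may lie below that of the correct method by an amount too small to detect. We therefore ask directly how many draws are needed, by any procedure, to prefer the correct imputation to one with bias $\delta$.

We answer this question under MAR, for imputers that are fixed in advance, a bounded target and a complete-case probability bounded away from zero. For monotone patterns, polynomially many draws in $1/\delta$ are enough. As soon as two patterns are not nested, the worst-case number of draws is
$$\exp\{\Theta(\log^2(1/\delta))\}.$$
Hence $n$ rows contain enough information to resolve biases of order $n^{-1/2}$, but extracting it takes $n^{\Theta(\log n)}$ draws. A procedure with polynomially many draws can be made to prefer, with probability at least $2/5$, an imputer with bias at least $\exp(-C\sqrt{\log n})$ to the correct one. This bias exceeds every negative power of $n$ for large $n$.

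The lower bound uses a MAR mechanism that hides the bias behind successive layers, alternating between two variables. The matching upper bound comes from a score in which each candidate is used to search for the errors of the others. It applies to any finite list of candidates. These may all be wrong, and their conditional distributions need not come from a joint distribution.

Section 2 fixes notation and Section 3 illustrates the difficulty. Section 4 states the results and Section 5 constructs the score. Section 6 reviews further related work and Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Notation

Let $X^*\sim P^*$ be the complete vector in $\mathbb R^d$ and $M\in\{0,1\}^d$ its pattern, where $M_j=1$ means that variable $j$ is missing. We write $o(x,m)=(x_j)_{j:m_j=0}$ and $I=\mathbb 1\{M=\mathbf 0\}$. The data are $n$ i.i.d. copies of $(o(X^*,M),M)$. The pattern takes values in $\{\mathbf 0\}\cup\mathcal M$, for a known nonempty set $\mathcal M$ of nonzero patterns. We call $\mathcal M$ *monotone* if its sets of observed variables are totally ordered by inclusion. Put $\pi_m(x)=\mathbb P(M=m\mid X^*=x)$.

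**Assumption A.** For each $m\in\mathcal M$, $\pi_m(x)$ depends only on $o(x,m)$ (MAR). Moreover, $\pi_{\mathbf 0}(X^*)\ge\varepsilon$ almost surely, for a known $\varepsilon\in(0,1)$.

We also fix known numbers $b_m\in(0,1]$ with $\pi_m\le b_m$, and put $\kappa=\max(1,\sum_m b_m)$. The choice $b_m=1$ is always allowed. Sums over $m$ range over $\mathcal M$.

An *imputer* $K$ is a family of Markov kernels $K_m(x,\cdot)$ on $\mathbb R^d$, one for each pattern. The kernel $K_m$ depends on $x$ only through $o(x,m)$ and leaves those coordinates unchanged. A *draw* is one independent sample from $K_m(x,\cdot)$, at a pattern and point of our choice. Imputers are fixed, for example by training on separate rows. The *ideal* imputer $K^*$ samples from the conditional distribution of $X^*$ given $o(X^*,m)$.

We write $Pg=\int g\,dP$ and $K_mg(x)=\int g(y)K_m(x,dy)$. Let $Z$ be a row completed by $K$, and let $H$ be its distribution. Then
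$$Hg=P^*\Big[\pi_{\mathbf 0}\,g+\sum_m\pi_mK_mg\Big].\tag{2.1}$$

Fix a measurable target $f:\mathbb R^d\to[-1,1]$, and let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We measure the error of $K$ in three ways:
$$\mathrm{bias}(K)=|Hf-P^*f|,\qquad \ell(K)^2=\sum_mb_mP^*\big[(K_mf-K_m^*f)^2\big],\qquad h(K)^2=\sum_mb_mh_m(K)^2,$$
where $h_m(K)^2=\int\mathrm{Hel}^2(K_m(x,\cdot),K^*_m(x,\cdot))\,P^*(dx)$. Under MAR the ideal imputer gives $H=P^*$. Hence (2.1) and the Cauchy–Schwarz inequality give
$$\mathrm{bias}(K)\le\ell(K)\le2h(K).\tag{2.2}$$

## 3. Motivating Example

Let $P^0$ be uniform on $[-1,1]^2$ and let $f(x)=\operatorname{sign}(x_1)\operatorname{sign}(x_2)$. Let $s(x_1)\in\{-1,1\}$ be an irregular function, unknown to the analyst, that takes each value on half of $[-1,0)$ and on half of $[0,1]$. For $\delta\le1/8$, define
$$dP^1=\{1+\delta f\,(1-3s)\}\,dP^0 .$$
Suppose $X_2^*$ alone is missing with probability $1/3-s(x_1)/6$, and $X_1^*$ alone is missing with probability $1/6$. This mechanism is MAR. The two candidates impute from the conditional distributions of $P^0$ and of $P^1$. Whichever distribution is true, the other candidate has bias $\delta$.

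A row is complete with probability $1/2+s/6$, and
$$(1/2+s/6)(1-3s)=-4s/3$$
averages to zero. So the patterns and observed signs have the same distribution under $P^0$ and $P^1$. To make progress, the analyst needs information about $s$. The second imputer provides it, because imputing $x_2$ at a given $x_1$ yields values of $f$ with mean $\delta(1-3s(x_1))$.

The same cancellation can now be applied to this evidence, using a hidden feature of $x_2$ that can only be recognized through $s$. It can then be applied again with a further feature of $x_1$, and so on. Each layer forces one more level of nested imputation. We will fit about $\log(1/\delta)$ layers into one distribution, each of which multiplies the cost by a power of $1/\delta$.

## 4. Ranking Imputations from Draws

### 4.1 Draw Complexity

A *procedure* receives the target $f$ and $n$ rows, requests draws from the candidates, and selects one candidate. It may randomize, compute without limit, and choose each request in the light of all earlier ones. In particular, it may mask entries in any way and feed the output of one imputer to another.

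**Definition 4.1 (Draw complexity).** Fix $d$, $\mathcal M$ and $\varepsilon$. Let $N(\delta)$ be the smallest $N$ for which some procedure, using some finite number of rows and at most $N$ draws in total, has the following property. For every target, every $P^*$ and mechanism satisfying Assumption A, and every pair of imputers of which one is ideal and the other has bias at least $\delta$, it selects the ideal one with probability at least $2/3$.

**Theorem 4.1.** *There are constants $c,C,\delta_0>0$, depending only on $\varepsilon$ and $|\mathcal M|$, such that the following holds for $\delta\le\delta_0$.*

*(i) If $\mathcal M$ is monotone, then $N(\delta)\le C\delta^{-4}$.*

*(ii) If $\mathcal M$ is not monotone, then*
$$\exp\{c\log^2(1/\delta)\}\le N(\delta)\le\exp\{C\log^2(1/\delta)\}.$$

*Both upper bounds are attained with at most $C\delta^{-2}$ rows.*

The theorem follows from the more precise results below.

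### 4.2 A Lower Bound for Every Score

**Theorem 4.2.** *Suppose pattern $m$ observes variable 1 but not variable 2, and pattern $m'$ observes variable 2 but not variable 1. Let $f(x)=\operatorname{sign}(x_1)\operatorname{sign}(x_2)$ and $\theta\in(0,1/4)$. For all $n\ge1$ and $N\ge2$, and every procedure using $n$ rows and at most $N$ draws, there are*

- *a distribution $P^*$ on $[-1,1]^d$ whose density lies between $1/2$ and $3/2$ times the uniform density,*
- *a MAR mechanism on $\{\mathbf 0,m,m'\}$ with $\theta\le\pi_m,\pi_{m'}\le2\theta$, and*
- *two imputers, one ideal and one with bias at least $\exp(-C_\theta\sqrt{\log N})$,*

*such that the procedure selects the biased imputer with probability at least $2/5$. The constant $C_\theta$ depends only on $\theta$.*

The fraction of incomplete rows can be an arbitrarily small constant. Both imputers in the proof are the conditional distributions of a joint distribution. The mechanism is also of a natural kind. For $d=2$, one records a variable chosen by a fair coin, and then decides from its value whether to record the other. This is randomized monotone missingness in the sense of Robins and Gill (1997).

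### 4.3 A Score That Attains the Bound

For a candidate $K$ and a *challenger* $K'$, Section 5 constructs a row average $\widehat\Psi(K,K')$. It measures the evidence against $K$ that can be found with the help of $K'$.

**Definition 4.2 (Challenge score).** For a finite list $\mathcal K$ of imputers, put
$$\widehat S(K)=-\max_{K'\in\mathcal K}\widehat\Psi(K,K').$$

Higher values are better. Unlike an I-Score in the original sense, this score depends on the list, and it calls the imputers on artificially masked rows.

**Theorem 4.3.** *Let Assumption A hold. Let $\mathcal K$ contain $L$ arbitrary imputers, and put $h_*=\min_{K\in\mathcal K}h(K)$. There are $c,C>0$, depending only on $\varepsilon$ and $\kappa$, such that the following holds for $\delta\in(0,1/2]$ and $\lambda>0$.*

*The challenge score with tolerance $\delta$ uses at most $nL^2\exp\{C\log^2(1/\delta)\}$ draws. With probability at least $1-2L^2e^{-\lambda}$, every $K\in\mathcal K$ satisfies*
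$$c\,\ell(K)^2-C\Big(h_*^2+\delta^2+\frac\lambda n\Big)\ \le\ -\widehat S(K)\ \le\ C\Big(h(K)^2+\delta^2+\frac\lambda n\Big).\tag{4.1}$$
*On this event, any highest-scoring imputer $\widehat K$ satisfies*
$$\mathrm{bias}(\widehat K)\le\ell(\widehat K)\le C\big(h_*+\delta+\sqrt{\lambda/n}\big).\tag{4.2}$$

So an accurate imputer scores well against every challenger, and one accurate imputer in the list suffices to expose every inaccurate one.

**Remark 4.1 (Distributional targets).** Theorem 4.1 remains true if the bias is replaced by the maximum mean discrepancy (MMD) between $H$ and $P^*$ for a fixed Gaussian kernel. The constants may then depend on $d$ and the kernel. Appendix D gives the argument.

### 4.4 When Polynomially Many Draws Suffice

**Proposition 4.1.** *Let Assumption A hold and take $b_m=1$. Suppose that either*

*(a) $\mathcal M$ is monotone, or*

*(b) for every $m\in\mathcal M$, the distribution of $X^*$ given $o(X^*,m)$ and $M=\mathbf 0$ is $K_m^*$.*

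*In each case there is a score using at most $CnL^2\delta^{-2}$ draws for which (4.1) and (4.2) hold, with the same probability and with $h$ replaced by $\ell$ throughout. The constants depend only on $\varepsilon$ and $|\mathcal M|$.*

Condition (b) holds if the data are missing completely at random. It corresponds to the extended MAR condition under which the original I-Score, without projections, is proper (Näf, Grzesiak and Scornet, 2025). The superpolynomial cost therefore arises in the passage from that condition to general MAR.

For non-monotone patterns, the Hellinger error on the right of (4.2) cannot be replaced by $\ell$, however many draws are allowed.

**Proposition 4.2.** *For the patterns, target and $\theta$ of Theorem 4.2, there is $c_\theta>0$ with the following property. For all finite $n,N$ and every procedure, there are a distribution and a mechanism as in that theorem, and two imputers with $\ell(K)=0$ and $\mathrm{bias}(K')\ge c_\theta$, such that the procedure selects $K'$ with probability at least $2/5$.*

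## 5. Construction and Computation of the Score

Fix a candidate $K$, with completed distribution $H$, and a challenger $K'$. By (2.1), every bounded $\varphi$ satisfies
$$P^*\varphi-H\varphi=P^*w,\qquad w=\sum_m\pi_m(\varphi-K_m\varphi).\tag{5.1}$$
The idea is as follows. If $K$ were ideal, then $Hw=0$, and the $L^2(H)$ norm of $w$ would be at most $1-\varepsilon$ times that of $\varphi$. Both statements concern completed rows, which we can generate. If either fails, we have evidence against $K$. If both hold, then $w$ has the same bias as $\varphi$ but a smaller norm. A bias of size $\delta$ can survive only $O(\log(1/\delta))$ repetitions of this step.

The weights $\pi_m$ are unknown. We use the challenger to construct substitutes that preserve approximately as much bias.

### 5.1 One Round

Put $\sigma=\delta^2$ and
$$\rho=1-\varepsilon,\qquad B=\frac1\varepsilon,\qquad c_0=\frac{\varepsilon}{6(1+\kappa)},\qquad c_1=\frac{\varepsilon}{16\kappa},\qquad\Lambda=\frac1{8c_0\varepsilon\rho^2}.$$
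Let $D$ be the smallest positive integer with $\Lambda\kappa^2(1+\log D)/D\le c_0\varepsilon/4$.

Let $|\varphi|\le B$. A *weight vector* $\alpha=(\alpha_m)$ consists of functions $\alpha_m$ of $o(x,m)$ with values in $[0,1]$. Define
$$v_m=\varphi-K_m\varphi,\qquad V=\varphi^2+\sum_mb_mv_m^2,$$
$$w_\alpha=\sum_mb_m\alpha_mv_m,\qquad r_\alpha=\Big(\sum_mb_m\alpha_m-\rho\Big)_+,\qquad\gamma_m^\alpha=v_m-2\Lambda r_\alpha V.$$
Here $b_m\alpha_m$ stands in for $\pi_m$, and $r_\alpha$ measures its violation of $\sum_m\pi_m\le\rho$. Below, an *estimate* is a Monte Carlo estimate with root mean squared error at most $\sigma$ at every point.

**Algorithm 1 (one round, with input $\varphi$).**

1. Start from $\alpha=0$. For $i=1,\dots,D$, let $\widehat y_m(x)$ be an estimate of $K'_m\gamma_m^\alpha(x)$ computed from $o(x,m)$. Put $\beta_m(x)=\mathbb P(\widehat y_m(x)>0)$ and replace $\alpha$ by $(1-1/i)\alpha+\beta/i$.
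2. For the final $\alpha$, write $w=w_\alpha$ and $r=r_\alpha$. Let $\widehat w(x)$ be an estimate of $w(x)$, and put $\varphi^+(x)=\mathbb E[\operatorname{clip}(\widehat w(x)/\rho)]$, where clip is projection onto $[-B,B]$.
3. Return $\varphi^+$ and the following function of $(Z,M)$:
$$\psi=2w+w^2/\rho-\varphi^2-2\Lambda I\,r^2V+2c_0V.\tag{5.2}$$

### 5.2 The Pairwise Statistic

Put $\Delta_m=K'_mf-K_mf$ and $g_m=\Delta_m\,(f-K_mf)$, and let
$$g=\sum_mb_mg_m,\qquad G=\sum_mb_mg_m^2,\qquad\varphi_0=c_1g,\qquad\psi_{\rm start}=c_1\{2g+(\varepsilon/8-I/4)G\}.$$
Note that $|\varphi_0|\le4\kappa c_1\le B$. Run $T=\lceil\varepsilon^{-1}\log(1/\sigma)\rceil$ rounds. Round $t=0,\dots,T-1$ has input $\varphi_t$ and output $(\varphi_{t+1},\psi_t)$. Define
$$\Psi=\psi_{\rm start}+\sum_{t=0}^{T-1}\rho^t\psi_t.$$
To obtain $\widehat\Psi(K,K')$, complete each row once with $K$, estimate $\Psi(Z_i,M_i)$ with fresh draws, and average over the rows.

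### 5.3 The Number of Draws

The probabilities and expectations in Algorithm 1 are never evaluated. The functions $\beta_m$ and $\varphi^+$ are *defined* as the means of bounded random outputs, so those outputs are exactly unbiased for them. The same Monte Carlo tolerance can therefore be used at every level of nesting.

**Lemma 5.1.** *The estimates in Algorithm 1 can be chosen so that $\Psi$ can be evaluated at any point from at most $\exp\{C\log^2(1/\delta)\}$ draws, with output bounded by $C$ and root mean squared error at most $C\sigma$. Here $C$ depends only on $\varepsilon$ and $\kappa$.*

## 6. Further Related Work

One line of related work concerns non-monotone MAR. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain nonparametric convergence results from the observed-data likelihood, which is unavailable for black-box samplers. The principle that correct completion preserves the distribution goes back to self-consistency (Efron, 1967). Morikawa, Kano and Sugasawa (2026) turn it into a kernel test for a fitted joint model, consistent against fixed separated alternatives. Theorem 4.2 limits the uniform power of any such diagnostic when it is computed from draws alone. The iteration suggested by (5.1) is related to the successive approximation of the inverse information operator in Robins, Rotnitzky and Zhao (1994), which uses the missingness probabilities. Proposition 4.1 is a routine combination of sequential regression (Bang and Robins, 2005) with hold-out selection, and is included for comparison.

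A second line concerns selection among candidate distributions. Selection by pairwise tests is classical (Devroye and Lugosi, 2001), and Definition 4.2 has the min–max form of Baraud, Birgé and Sart (2017). Aamand et al. (2026) show that samples from the candidates do not suffice for selection in total variation at a cost independent of the domain. Our lower bound concerns a single known bounded target, for which selection is easy with complete data. Canonne, Ron and Servedio (2015) study testing with conditional samples. Canetti, Linder and Wagaman (2025) compare black-box models with the help of competing provers.

We also borrow three tools. Step 1 of Algorithm 1 is the method of Frank and Wolfe (1956). Our potential function is the variational form of the $\chi^2$-divergence (Nguyen, Wainwright and Jordan, 2010). The path counting in Appendix C follows the idea of information percolation (Evans and Schulman, 1999).

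## 7. Discussion

Under Assumption A, few rows are needed to rank fixed imputers for a bounded target. For non-monotone patterns the bottleneck is the number of draws, whose logarithm is of exact order $\log^2(1/\delta)$. A score that resolves biases of order $n^{-1/2}$ at polynomial cost must therefore restrict the distributions, the mechanism or the candidates, or use more than draws.

These are worst-case statements. The distributions in the lower bound have bounded but very irregular densities, and smoothness could lower the cost. We have not matched the constants in the exponent. The constants of the challenge score are large, and we make no claim about its empirical performance. The upper bounds do not cover data without complete cases, or imputers trained on the rows used for scoring.

## Appendix A. Proofs for the Challenge Score

In this appendix, $c$ and $C$ are positive constants depending only on $\varepsilon$ and $\kappa$, which may change between lines. Inside $\mathbb E$, functions are evaluated at $(Z,M)$.

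### A.1 Proof of Lemma 5.1

Suppose $\varphi$ and each $\alpha_m$ have unbiased estimators, with values in $[-B,B]$ and $[0,1]$, that use at most $q$ draws. We estimate a product by multiplying independent estimators. We estimate $K_my$ or $K'_my$ by drawing a point and estimating $y$ there. We estimate a sum $\sum_mb_my_m$ by sampling $m$ in proportion to $b_m$. Thus $v_m$, $V$, $\varphi^2$, $w_\alpha$, $w_\alpha^2$ and $\sum_mb_m\alpha_m$ have unbiased estimators bounded by $C$, at cost $C(q+1)$.

To estimate $r_\alpha$, apply $(\cdot-\rho)_+$ to an average of $C\sigma^{-2}$ estimators of $\sum_mb_m\alpha_m$. The result lies in $[0,\kappa]$, and its bias is an arbitrarily small multiple of $\sigma$ if $C$ is large. Hence $K'_m\gamma_m^\alpha$, $w_\alpha$ and $\psi$ have estimators bounded by $C$, with bias at most $\sigma/2$, at cost $C\sigma^{-2}(q+1)$. Averaging $C\sigma^{-2}$ copies gives the required estimates at cost $C\sigma^{-4}(q+1)$.

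Now $\mathbb 1\{\widehat y_m>0\}$ and $\operatorname{clip}(\widehat w/\rho)$ are unbiased for $\beta_m$ and $\varphi^+$, with the required ranges. A convex combination of weights is estimated by choosing one of its terms at random. So each update multiplies $q+1$ by at most $C\sigma^{-4}$.

The function $\varphi_0$ has an unbiased estimator in $[-B,B]$ that uses three draws, and $\psi_{\rm start}$ has a bounded unbiased estimator of constant cost. There are $(D+1)T\le C\log(1/\sigma)$ updates, which gives the stated cost. The bounds on the output and its error follow from $\sum_t\rho^t\le B$. ∎

### A.2 Two Preliminary Facts

Complete rows are not changed by imputation. So for every function $y\ge0$,
$$\varepsilon P^*y\le\mathbb E[Iy]\le\min(P^*y,Hy).\tag{A.1}$$
Next, for probability measures $Q_1,Q_2$, bounded $y$ and $\nu>0$,
$$|Q_1y-Q_2y|\le\nu\,Q_1y^2+(\nu^{-1}+\|y\|_\infty)\,\mathrm{Hel}^2(Q_1,Q_2).\tag{A.2}$$
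This follows from the inequality $|q_1-q_2|\le2\sqrt{q_1}\,|\sqrt{q_1}-\sqrt{q_2}|+(\sqrt{q_1}-\sqrt{q_2})^2$ for the densities.

**Lemma A.1.** *Let $y\ge0$ and $y_m$ be bounded functions with $K_my_m=0$. For every $\nu>0$,*
$$\sum_mb_mHy_m\le\nu\sum_mb_mHy_m^2+C'h(K)^2,\qquad\mathbb E[(\varepsilon-I)y]\le\nu Hy^2+C'h(K)^2,$$
*where $C'$ depends only on $\nu$, $\kappa$ and the bounds on the functions.*

*Proof.* Let $Q$ and $Q^*$ be the distributions of $(Z,M)$ and $(X^*,M)$. By MAR,
$$\mathrm{Hel}^2(Q,Q^*)=\sum_m\int\pi_m(x)\,\mathrm{Hel}^2(K_m(x,\cdot),K_m^*(x,\cdot))\,P^*(dx)\le h(K)^2.$$
The function $(\varepsilon-I)y$ has nonpositive mean under $Q^*$, so (A.2) gives the second claim.

Let $P^*K_m$ be the distribution of a draw from $K_m(X^*,\cdot)$. We have $\mathrm{Hel}(H,P^*)\le h(K)$ and $\mathrm{Hel}(P^*,P^*K_m)=h_m(K)$. Since $y_m$ has mean zero under $P^*K_m$, the first claim follows by applying (A.2) to $H$ and $P^*K_m$ and summing. ∎

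### A.3 Analysis of One Round

Note that $V\le C$.

**Lemma A.2.** *Put $F(\alpha)=P^*[w_\alpha-\Lambda r_\alpha^2V]$. The final weight vector of Algorithm 1 satisfies*
$$F(\alpha)\ge P^*\varphi-H\varphi-\tfrac12c_0\varepsilon P^*V-C\{h(K')^2+\sigma\}.$$

*Proof.* By MAR, $\alpha_m^*=\pi_m/b_m$ is a weight vector. Assumption A gives $r_{\alpha^*}=0$ almost surely, so $F(\alpha^*)=P^*\varphi-H\varphi$ by (5.1).

The functional $F$ is concave. If $\chi$ is a difference of weight vectors, the derivative of $F$ at $\alpha$ in direction $\chi$ is
$$F'_\alpha(\chi)=\sum_mb_mP^*[\chi_mK_m^*\gamma_m^\alpha].$$

Consider one iteration, and write $y_m=K'_m\gamma_m^\alpha$. Considering separately $y_m>0$ and $y_m\le0$ shows that, pointwise,
$$(y_m)_+-\beta_my_m\le\mathbb E|\widehat y_m-y_m|\le\sigma,$$
where the expectation is over the Monte Carlo draws. Hence $(\beta_m-\alpha_m^*)y_m\ge-\sigma$.

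We have $|\gamma_m^\alpha|\le C$ and $\sum_mb_m(\gamma_m^\alpha)^2\le CV$. Applying (A.2) to $K_m^*(x,\cdot)$ and $K'_m(x,\cdot)$, with a small constant $\nu$, gives
$$\sum_mb_mP^*|K_m^*\gamma_m^\alpha-y_m|\le\tfrac14c_0\varepsilon P^*V+Ch(K')^2.$$
Thus $F'_\alpha(\beta-\alpha^*)\ge-e$, where $e=\frac14c_0\varepsilon P^*V+C\{h(K')^2+\sigma\}$. By concavity,
$$F'_\alpha(\beta-\alpha)\ge F(\alpha^*)-F(\alpha)-e.$$
The function $(\cdot-\rho)_+^2$ has a 2-Lipschitz derivative, so
$$F\big(\alpha+(\beta-\alpha)/i\big)\ge F(\alpha)+F'_\alpha(\beta-\alpha)/i-\Lambda\kappa^2P^*V/i^2.$$
Let $\Gamma_i$ be the gap $F(\alpha^*)-F(\alpha)$ after iteration $i$. The last two displays give
$$i\Gamma_i\le(i-1)\Gamma_{i-1}+e+\Lambda\kappa^2P^*V/i.$$
Summing over $i\le D$ and using the definition of $D$ proves the lemma. ∎

Define the potential
$$\Phi(\varphi)=2(P^*\varphi-H\varphi)-H\varphi^2 .$$
By (A.1), the function $\varphi^*=dP^*/dH-1$ exists and takes values in $[-B,B]$. We have $\Phi(\varphi)=H[(\varphi^*)^2]-H[(\varphi-\varphi^*)^2]$. Therefore $\Phi\le B^2$, and clipping a function does not decrease $\Phi$.

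**Lemma A.3.** *The output of Algorithm 1 satisfies $\psi^2\le CV$ and*
$$\Phi(\varphi)\le\rho\,\Phi(\varphi^+)+\mathbb E\psi-c_0HV+C\{h(K')^2+\sigma\},\tag{A.3}$$
$$\mathbb E\psi\le-c_0HV+Ch(K)^2.\tag{A.4}$$

*Proof.* The first claim follows from $w^2\le\kappa V$, $\varphi^2\le V$, $r\le\kappa$ and $V\le C$.

Lemma A.2 and (A.1) give
$$2P^*w\ge\Phi(\varphi)+H\varphi^2+2\Lambda\mathbb E[Ir^2V]-c_0HV-C\{h(K')^2+\sigma\}.$$
Insert this into $\rho\,\Phi(w/\rho)=2P^*w-2Hw-Hw^2/\rho$. By (5.2), we obtain (A.3) with $w/\rho$ in place of $\varphi^+$. Since $|\varphi^+-\operatorname{clip}(w/\rho)|\le\sigma/\rho$ everywhere, we have $\Phi(\varphi^+)\ge\Phi(w/\rho)-C\sigma$. This proves (A.3).

For (A.4), start from the pointwise inequality
$$v_m^2=\varphi^2-(K_m\varphi)^2-2v_mK_m\varphi\le\varphi^2-2v_mK_m\varphi.\tag{A.5}$$
Using Cauchy–Schwarz, $\sum_mb_m\alpha_m\le\rho+r$ and (A.5), we get
$$w^2\le\rho\sum_mb_m\alpha_mv_m^2+r\sum_mb_mv_m^2\le\rho^2\varphi^2+rV-2\rho\sum_mb_m\alpha_mv_mK_m\varphi.$$
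Consequently,
$$w^2/\rho-\varphi^2\le-\varepsilon\varphi^2+rV/\rho-2\sum_mb_m\alpha_mv_mK_m\varphi.$$
The choice of $\Lambda$ gives $r/\rho\le c_0+2\Lambda\varepsilon r^2$. Also, by (A.5),
$$\varepsilon\varphi^2=6c_0(1+\kappa)\varphi^2\ge6c_0V+12c_0\sum_mb_mv_mK_m\varphi.$$
Substituting these bounds into (5.2) yields
$$\psi\le-3c_0V+(\varepsilon-I)y+\sum_mb_my_m,$$
where
$$y=2\Lambda r^2V,\qquad y_m=v_m\{2\alpha_m-(2\alpha_m+12c_0)K_m\varphi\}.$$
The factor in braces depends only on $o(x,m)$, and $K_mv_m=0$. Hence $K_my_m=0$. These functions are bounded by $C$, and $y^2+\sum_mb_my_m^2\le CV$. Lemma A.1 with a small constant $\nu$ now gives (A.4). ∎

### A.4 Proof of Theorem 4.3

Put $e_m=K_m^*f-K_mf$ and $e'_m=K_m^*f-K'_mf$, so that $\Delta_m=e_m-e'_m$. Then
$$2P^*g_m=2P^*[\Delta_me_m]=P^*[\Delta_m^2+e_m^2-(e'_m)^2].$$
Since $g_m^2\le4\Delta_m^2$, it follows that $2P^*g\ge P^*G/4+\ell(K)^2-\ell(K')^2$. Using $g^2\le\kappa G$ and (A.1), we obtain
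$$\Phi(\varphi_0)\ge c_1\{\ell(K)^2-\ell(K')^2\}-\mathbb E\psi_{\rm start}+\tfrac1{16}c_1\varepsilon HG.\tag{A.6}$$
In the other direction, $\psi_{\rm start}/c_1=2g+(\varepsilon-I)G/4-\varepsilon G/8$. We have $K_mg_m=0$ and $G^2\le CG$, so Lemma A.1 gives
$$\mathbb E\psi_{\rm start}\le-\tfrac1{16}c_1\varepsilon HG+Ch(K)^2.\tag{A.7}$$

Let $V_t$ be the function $V$ of round $t$, and put $W=HG+\sum_{t<T}\rho^tHV_t$. Multiply (A.3) for round $t$ by $\rho^t$ and sum. The potentials telescope, and $\rho^T\Phi(\varphi_T)\le B^2\sigma$. Together with (A.6) and (2.2), this gives the first inequality in
$$c\,\ell(K)^2+cW-C\{h(K')^2+\sigma\}\ \le\ \mathbb E\Psi\ \le\ -cW+Ch(K)^2.\tag{A.8}$$
The second follows from (A.4) and (A.7). Cauchy–Schwarz with the weights $\rho^t$ also gives $\mathbb E\Psi^2\le CW$.

By Lemma 5.1, $\widehat\Psi(K,K')$ is an average of i.i.d. variables bounded by $C$. Their mean is within $C\sigma$ of $\mathbb E\Psi$, and their second moment is at most $C(W+\sigma)$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
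$$|\widehat\Psi(K,K')-\mathbb E\Psi|\le C\sigma+C\sqrt{(W+\sigma)\lambda/n}+C\lambda/n\le cW+C(\sigma+\lambda/n),$$
where $c$ can be taken to be the constant in (A.8). The terms in $W$ cancel, leaving
$$c\,\ell(K)^2-C\{h(K')^2+\sigma+\lambda/n\}\le\widehat\Psi(K,K')\le C\{h(K)^2+\sigma+\lambda/n\}.$$
A union bound over the $L^2$ pairs, followed by maximization over $K'$, proves (4.1). Comparing $\widehat K$ with a minimizer of $h$ proves (4.2). The number of draws follows from Lemma 5.1. ∎

## Appendix B. Proof of Proposition 4.1

Keep the notation $\Delta_m,e_m,e'_m$, and let $\|\cdot\|$ be the norm of $L^2(P^*)$. Put $W=\sum_m\|\Delta_m\|^2$.

In case (a), order the patterns as $m_0=\mathbf 0,m_1,\dots,m_J$, with decreasing observed sets. Use the subscript $j$ for $m_j$, so that $K_0f=f$ and $\Delta_0=e_0=e'_0=0$. The variable
$$\Xi_j=\mathbb 1\{M\in\{m_0,\dots,m_{j-1}\}\}\ \big[\Delta_j\,(2K_{j-1}f-2K_jf-\Delta_j)\big](X^*)$$
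depends only on the observed row. Given $X^*$, its indicator has mean $q_j=1-\sum_{l\ge j}\pi_{m_l}\in[\varepsilon,1]$, which is a function of $o(X^*,m_j)$. Hence
$$\mathbb E\,\Xi_j=P^*[q_j\Delta_j(2e_j-2e_{j-1}-\Delta_j)].$$
Using $2|ab|\le a^2/2+2b^2$ and $e_j=\Delta_j+e'_j$, we obtain
$$\mathbb E\,\Xi_j\le-\tfrac\varepsilon2\|\Delta_j\|^2+4\|e_j\|^2+4\|e_{j-1}\|^2,$$
$$\mathbb E\,\Xi_j\ge\tfrac\varepsilon2\|\Delta_j\|^2-6\big(\|\Delta_{j-1}\|^2+\|e'_j\|^2+\|e'_{j-1}\|^2\big).$$
Let $\Psi=\sum_{j=1}^J(\varepsilon/24)^j\,\Xi_j$. In the resulting lower bound, the coefficient of $\|\Delta_j\|^2$ is at least $(\varepsilon/24)^j\varepsilon/4$. Since $\ell(K)^2\le2W+2\ell(K')^2$, we obtain (A.8) with $\ell$ in place of $h$. Moreover, $\mathbb E\Psi^2\le CW$.

In case (b), take $\Psi=I\sum_m[\Delta_m(2f-2K_mf-\Delta_m)](X^*)$. Its mean is $\sum_mP^*[\pi_{\mathbf 0}\Delta_m(2e_m-\Delta_m)]$. The same bounds hold, without the terms indexed by $j-1$.

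In both cases, $\Psi$ has a bounded unbiased estimator that uses $C$ draws. Averaging $\lceil\delta^{-2}\rceil$ copies for each row gives second moment at most $C(W+\delta^2)$. The last paragraph of Section A.4 now applies. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The Hidden Layers

Fix $k\ge2$. Let $\xi_1,\xi_2$ be independent fair signs. Independently of them, generate bits $Y_1,\dots,Y_k$ by
$$a_{-1}=a_0=\tfrac12,\qquad\mathbb P(Y_j=1\mid Y_1,\dots,Y_{j-1})=a_{j-2},\qquad a_j=\tfrac12(a_{j-2}+Y_j).$$
The *type* $\tau_1$ consists of $\xi_1$ and the odd-indexed bits. The type $\tau_2$ consists of $\xi_2$ and the even-indexed bits. The types are independent. Denote their distributions by $\mu_1,\mu_2$, and put $\mu=\mu_1\otimes\mu_2$. Let $\mathcal F_j$ be generated by the two signs and the bits with index at most $j$.

Define
$$A_j=1-2\theta-\theta(a_{j-1}+a_j),\qquad\zeta_j=\frac2\theta\,\frac{Y_j-a_{j-2}}{a_{j-2}(1-a_{j-2})},$$
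$$u_0=\xi_1\xi_2,\qquad u_j=u_{j-1}(1+A_{j-1}\zeta_j).$$
Put $u=u_k$ and $U=(12/\theta)^k$. Note that $0<A_j<1$.

**Lemma C.1.** *Under $\mu$, the following hold.*

*(i) $u$ has mean zero given either type, and $\mathbb E[u\,\xi_1\xi_2]=1$.*

*(ii) $\mathbb E[A_ju_j\mid\mathcal F_{j-1}]=0$ for $1\le j\le k$.*

*(iii) $|u|\le U$.*

*(iv) If $y$ is an $\mathcal F_j$-measurable function of $\tau_2$, then $\int u\,y\,d\mu_2$ is an $\mathcal F_{j+1}$-measurable function of $\tau_1$. The same holds with the types exchanged.*

*Proof.* We have $A_j-A_{j-1}=-\theta(Y_j-a_{j-2})/2$. Therefore
$$\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=0,\qquad\mathbb E[A_j\mid\mathcal F_{j-1}]=A_{j-1},\qquad\mathbb E[A_j\zeta_j\mid\mathcal F_{j-1}]=-1.$$
So $u_j$ is a martingale that is odd in each sign, which gives (i). Also, $\mathbb E[A_ju_j\mid\mathcal F_{j-1}]=u_{j-1}(A_{j-1}-A_{j-1})=0$, which is (ii).

For (iii), let $p_j$ be the conditional probability of the realized value of $Y_j$. Then $|\zeta_j|=2/(\theta p_j)$, so $|u|\le(3/\theta)^k/\prod_jp_j$. Split the bits of one type into maximal runs of equal values. The first bit has probability $1/2$, and a repeated bit has probability at least $1/2$. After a run of length $l$, the opposite bit has probability at least $2^{-l-1}$. Charge this switch to the run that it ends, and charge the first bit to the last run. A run of length $l$ then contributes at least $2^{-(l-1)}2^{-l-1}=4^{-l}$. Hence $\prod_jp_j\ge4^{-k}$.

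For (iv), we may assume $j+1<k$. Write
$$u=u_{j+1}+\sum_{i=j+2}^kA_{i-1}u_{i-1}\zeta_i.$$
Fix $\tau_1$ and $i\ge j+2$. If $Y_i$ belongs to $\tau_2$, then integrating over $Y_i$ annihilates $A_{i-1}u_{i-1}\zeta_i\,y$, because $\zeta_i$ has conditional mean zero. Otherwise $\zeta_i$ is a function of $\tau_1$, and $Y_{i-1}$ belongs to $\tau_2$. The function $y$ is $\mathcal F_{i-2}$-measurable, so integrating over $Y_{i-1}$ annihilates the term by (ii). Only $\int u_{j+1}y\,d\mu_2$ remains. The argument with the types exchanged is identical. ∎

### C.2 Proof of Theorem 4.2

Put
$$k=\Big\lceil\sqrt{\log(10N)}\Big\rceil,\qquad\eta=\tfrac12e^{-k},\qquad\delta=\eta/U.$$
Then $k\ge2$ and $\delta\ge\exp(-C_\theta\sqrt{\log N})$.

**Step 1: two worlds.** For each of the first two variables, divide each of $[-1,0)$ and $[0,1]$ into $R$ equal cells. The probabilities $\mu_i(\tau)$ are dyadic, so $2R\mu_i(\tau)$ is an integer when $R$ is a large power of two. Assign that many cells, of the appropriate sign, to type $\tau$. A uniform $x_i$ then has a type with distribution $\mu_i$, and $f=\xi_1\xi_2$.

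For $\omega\in\{0,1\}$, let $P^\omega$ have density $1+\omega\delta u$ with respect to the uniform distribution on $[-1,1]^d$. This density lies in $[1/2,3/2]$, and all one-dimensional marginals are uniform. Let $K^\omega$ consist of the conditional distributions of $P^\omega$, for all patterns. In world $\omega$ we have $P^*=P^\omega$. The candidates are $(K^0,K^1)$ in both worlds.

The mechanism is also the same in both worlds. Let $a_{\rm odd}$ and $a_{\rm even}$ be the members of $(a_{k-1},a_k)$ with odd and even index. Put
$$\pi_m=\theta(1+a_{\rm odd}),\qquad\pi_{m'}=\theta(1+a_{\rm even}),\qquad\pi_{\mathbf 0}=A_k.$$
This is MAR, because $\pi_m$ is a function of $x_1$ and $\pi_{m'}$ is a function of $x_2$. By (2.1), completing the data of world $\omega$ with $K^{1-\omega}$ gives
$$d(H-P^\omega)=\pm\,\delta(1-A_k)\,u\,dP^0.\tag{C.1}$$
By Lemma C.1(i) and (ii), the bias is exactly $\delta$.

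**Step 2: reduction to a forest.** The procedure can simulate by itself the variables $3,\dots,d$ and all draws from $K^0$. A request that supplies both $x_1$ and $x_2$ returns only independent noise. A request that supplies neither can be simulated by supplying a uniform $x_1$. So we may assume that each draw is from $K^1$, supplies one of $x_1,x_2$, and returns the other.

Choose the assignment of types to cells uniformly at random. Every value in a row or a draw can be generated by first sampling its type and then a uniform point in the cells of that type. At most $2n+2N$ cells are ever met. Given the history and the types of the cells met so far, the rest of the assignment is uniform, because the number of cells of each type is fixed.

It follows that, up to total variation $O(1/R)$, a generated value falls in a new cell and is uniform given its sign. Similarly, a new cell supplied by the procedure has, up to $O(1/R)$, a type drawn from $\mu_i$ given its sign. The implied constants depend on $n$, $N$ and $k$. So the experiment is within $O(1/R)$ of the following one, in which values correspond to vertices with hidden types.

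- A complete row creates two *row vertices*, with types distributed according to the subprobability measure $A_k(1+\omega\delta u)\mu$. An incomplete row creates one row vertex, according to $\pi_m\mu_1$ or $\pi_{m'}\mu_2$.
- A supplied value refers to the first vertex in its cell. If there is none, it creates a root whose type is drawn from $\mu_i$ given its sign.
- A draw at a vertex of type $\tau$ creates a child belonging to the other variable $i$. Its type has distribution $(1+\delta u(\tau,\cdot))\mu_i$, with the arguments of $u$ in the appropriate order.
- Each generated value is displayed as its sign times an independent uniform number in $[0,1]$.

Condition on these uniform numbers and on the internal randomness of the procedure. The remaining *transcript* consists of patterns and signs. It determines the output and a directed forest with at most $N$ edges.

**Step 3: only long open paths carry information.** Write the distribution of a child as the mixture
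$$(1-\eta)\,\mu_i+\eta\,(1+u(\tau,\cdot)/U)\,\mu_i.$$
Both components are probability measures, by Lemma C.1(i) and (iii). Call an edge *open* if the second component was used, and *closed* otherwise. The procedure does not see these marks. Let $\mathcal B$ be the event that a directed path of $k$ open edges starts at a row vertex.

Fix a transcript and all marks. For each vertex $v$, define recursively
$$\chi_v(\tau)=\mathbb 1\{\tau\text{ has the displayed sign of }v\}\prod_{v\to v'\text{ closed}}\int\chi_{v'}\,d\mu_i\prod_{v\to v'\text{ open}}\int\chi_{v'}\,\big(1+u(\tau,\cdot)/U\big)\,d\mu_i .$$
By Lemma C.1(iv) and induction, $\chi_v$ is $\mathcal F_j$-measurable if the longest open path from $v$ has $j$ edges.

The probability of this transcript and these marks is a product. It has a factor $\eta$ or $1-\eta$ for each edge, an integral for each row, and an integral for each other root. This remains true for adaptive requests, since the transcript fixes them. Only the factors of complete rows depend on $\omega$. For a complete row with vertices $v,v'$, the factor is
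$$\int\chi_v(\tau_1)\,\chi_{v'}(\tau_2)\,A_k\,(1+\omega\delta u)\,d\mu.$$
Outside $\mathcal B$, the product $\chi_v\chi_{v'}$ is $\mathcal F_{k-1}$-measurable. By Lemma C.1(ii), this factor then does not depend on $\omega$ either. So the two worlds give equal probability to every outcome outside $\mathcal B$.

**Step 4: long open paths are rare.** Given the transcript and all types, the marks are independent. An edge is open with conditional probability
$$\frac{\eta(1+u/U)}{1+\eta u/U}\le2\eta.$$
A directed path of length $k$ is determined by its last edge, so there are at most $N$ such paths. Therefore, in both worlds,
$$\mathbb P(\mathcal B)\le N(2\eta)^k=Ne^{-k^2}\le1/10.$$
By Step 3, the transcripts in the two worlds are within total variation $1/10$. In the original experiment, the sum of the two error probabilities, averaged over assignments, is thus at least $9/10-O(1/R)$. For large $R$, some assignment has a sum of at least $4/5$. In one of its two worlds, the error probability is at least $2/5$. ∎

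### C.3 Proof of Proposition 4.2

Use the same construction with $k=2$ and $\delta=1/(2U)$. Replace $K^1$ by the imputer $\widetilde K$ that draws from $K^1$ and then replaces each imputed value by an independent uniform value of the same sign. This does not change any conditional mean of $f$. So in each world one candidate has $\ell=0$ and the other has bias $\delta$.

The reduction of Step 2 still applies. A request that supplies neither $x_1$ nor $x_2$ is simulated by supplying a uniform $x_1$ and afterwards redrawing its absolute value. In the forest, the bits of a child are now independent of its parent. By Lemma C.1(iv) with $j=0$, the distribution of its sign is an $\mathcal F_1$-measurable function of the parent's type. Hence the probability of the signs displayed in the subtree of any vertex is $\mathcal F_1$-measurable in the type of that vertex.

As in Step 3, Lemma C.1(ii) shows that the transcript has the same distribution in both worlds. Taking $R$ large proves the claim with $c_\theta=\delta$. ∎

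## Appendix D. Proofs of Theorem 4.1 and Remark 4.1

**Theorem 4.1.** Take $b_m=1$, $L=2$ and $\lambda=\log24$. One candidate is ideal, so its errors $h$ and $\ell$ vanish. Apply Theorem 4.3, or Proposition 4.1(a) in the monotone case. Choose the tolerance to be a small multiple of $\delta$, and $n$ to be a large multiple of $\delta^{-2}$. With probability at least $2/3$, the selected imputer has bias below $\delta$ and is therefore the ideal one. This gives both upper bounds.

If $\mathcal M$ is not monotone, then after relabelling the variables it contains patterns $m,m'$ as in Theorem 4.2. Take $\theta=(1-\varepsilon)/4$, so that Assumption A holds. If $2\le N\le\exp\{C_\theta^{-2}\log^2(1/\delta)\}$, the bias in that theorem is at least $\delta$, and the error probability exceeds $1/3$. This gives the lower bound. ∎

**Remark 4.1.** For the upper bounds, append to each row two independent, always observed variables $\Omega$ and $\Upsilon$, which the imputers ignore. Here $\Omega$ follows the spectral distribution of the Gaussian kernel and $\Upsilon$ is uniform on $[0,2\pi]$. These are the random features of Rahimi and Recht (2007). Assumption A and $h$ are unchanged. For the target $\cos(\Omega^\top x+\Upsilon)$,
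$$2\,\ell(K)^2=\sum_mb_m\int\mathrm{MMD}^2(K_m(x,\cdot),K_m^*(x,\cdot))\,P^*(dx)\ge\mathrm{MMD}^2(H,P^*),$$
where the inequality follows from (2.1) and Cauchy–Schwarz. So the bounds on $\ell(\widehat K)$ control the MMD.

For the lower bound, let $R\to\infty$ in Section C.2. The uniform distribution on the cells of any fixed type converges weakly, in probability, to the uniform distribution on its half-interval. By Lemma C.1(i) and (ii), the signed measure (C.1) therefore converges weakly, in probability, to $\pm\delta f\,dP^0$. The Gaussian kernel is continuous and characteristic, so the MMD converges to $\delta$ times a positive constant depending only on $d$ and the kernel. In Step 4, we may discard the assignments whose MMD is below half this limit, since their probability tends to zero. ∎

## References

Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R. and Zou, L.-Y. (2026). A good way to find good hypotheses. arXiv:2612.03066.

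Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61, 962–973.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207, 425–517.

Canetti, R., Linder, E. and Wagaman, C. (2025). Refereed learning. arXiv:2510.05440.

Canonne, C., Ron, D. and Servedio, R. A. (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing* 44, 540–616.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* 4, 831–853.

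Evans, W. S. and Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory* 45, 2367–2373.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 95–110.

Morikawa, K., Kano, Y. and Sugasawa, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Näf, J. (2026). A practical guide to modern imputation. arXiv:2601.14796.

Näf, J., Grzesiak, K. and Scornet, E. (2025). How to rank imputation methods? arXiv:2507.11297.

Näf, J., Scornet, E. and Josse, J. (2024). What is a good imputation under MAR missingness? arXiv:2403.19196.

Näf, J., Spohn, M.-L., Michel, L. and Meinshausen, N. (2023). Imputation scores. *Annals of Applied Statistics* 17. arXiv:2106.03742.

Nguyen, X., Wainwright, M. J. and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory* 56, 5847–5861.

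Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine* 16, 39–56.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Yang, Y., Suen, D. and Chen, Y.-C. (2025). Masking criteria for selecting an imputation model. arXiv:2511.10048.

Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.
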